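\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\par\vspace{3mm}\noindent\textbf{STEP #1.}}
\allowdisplaybreaks

\begin{document}
\begin{center}
\Large{\bf Sharp limits on reducing a regression problem with missing responses to one with complete data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
One way to obtain confidence bands when responses are missing at random is to turn the data, using artificial random variables, into a sample to which a complete-data theorem applies. We determine how far this approach can go if one sample is to serve for all such theorems. That is, $n$ incomplete observations must be turned into $N$ pairs whose joint law is close to that of a complete iid sample. Let the covariate have an unknown density on $[0,1]^d$, bounded away from zero and infinity. Let the unknown selection probability be $s$-H\"older and at least a known $p_0\in(0,1)$, and let the conditional law of the response be $t$-H\"older in the Hellinger distance, where $s,t\in[0,1]$. For fixed $\rho<p_0$, large $n$ and $N\le\rho n$, the minimax squared Hellinger error has exact order $\min\{1,Nn^{-2\max(s,t)/d}\}$. When $d=1$ and $\max(s,t)>1/2$, the critical size is $p_0n$ to first order. If instead the covariate is known to be uniform, the response is unrestricted, $0<s\le1$ and $s<d/2$, then the critical size is $n^{2sJ/(2s+(J-1)d)}$ with $J=\lceil 1/p_0\rceil$. In that case the exponent itself is a step function of $p_0$.
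\end{abstract}

\section{Introduction}
Much is known about confidence bands for a regression function $m(x)=E[Y|X=x]$ when every response is recorded. Johnston (1982) and Liero (1982) found limit laws for the maximal deviation of kernel estimators, while Neumann and Polzehl (1998) and Claeskens and Van Keilegom (2003) justified bootstrap bands. When some responses are missing, one would like to reuse this theory without proving each result again.

\vspace{3mm}\noindent
To fix the setting, let $(X,Y)\in[0,1]^d\times\mathbb R$ have law $G$, let $f$ be the density of $X$, and let $Q_x$ be the law of $Y$ given $X=x$. We observe iid triples $(X_i,\Delta_i,\Delta_iY_i)$, $i=1,\dots,n$, where $\Delta\in\{0,1\}$ satisfies the Missing At Random (MAR) condition
\begin{equation}\label{MAR}
P\{\Delta=1|X=x,Y=y\}=p(x).
\end{equation}
The selection probability $p$ is unknown. For $d=1$ and twice differentiable $p$, Al-Sharadqah and Mojirsheibani (2018) replace the responses by $\Delta_iY_i/\widehat p_n(X_i)+\epsilon_i$, where $\widehat p_n$ estimates $p$ and the $\epsilon_i$ are artificial noise. Under regularity conditions on the law of $\Delta Y/p(X)+\epsilon$, they show that Liero's theorem carries over to the new sample. That sample does not have law $G$, so the argument transfers one theorem at a time. The strongest result of this kind would be a randomized rule whose output is close in total variation to $N$ independent draws from $G$. Every complete-data band, test and limit law would then carry over at once. We ask how large $N$ can be.

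\vspace{3mm}\noindent
Several earlier results are close to this question. The transfer principle of Koul et al.\ (2012) applies complete-data theorems to the complete cases, whose covariate density is proportional to $fp$ rather than $f$. For known $p$, rejection sampling removes this distortion. Thams et al.\ (2021) transfer arbitrary tests to a target population by resampling; with estimated weights, their guarantees concern resamples of size $o(\sqrt n)$. Hot deck and nearest neighbor imputation are usually studied through the estimators they produce; see Andridge and Little (2010) and Portier et al.\ (2023). Our criterion is the Hellinger form of the deficiency of Le Cam (1964). Deficiency also underlies the sample amplification problem of Axelrod et al.\ (2020, 2022), whose lower bounds, like ours, test the output against a randomly drawn parameter. The smoothness index $1/2$ is familiar from other comparisons of experiments (Brown and Zhang 1998). We know of no earlier matching upper and lower bounds for the present question.

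\vspace{3mm}\noindent
Section 2 gives a matching rule that does not estimate $p$, with a finite-sample error bound (Theorem \ref{T1}) and its consequence for bands (Corollary \ref{C1}). The main results are two lower bounds, each of which is attained. For H\"older exponents at most one and unknown $f$, Theorem \ref{T2} shows that no rule improves on the order of this error. Theorem \ref{T3} shows that the answer changes by a power of $n$ when $f$ is known to be uniform, the response is unrestricted, and $p$ has low but positive smoothness.

\section{Main results}
\subsection{Preliminaries and assumptions}
Write $H^2(P,P')=1-\int\sqrt{dP\,dP'}$ for the squared Hellinger distance. It is jointly convex, subadditive over products, and does not increase under Markov kernels. The total variation distance satisfies
\begin{equation}\label{TV}
H^2\le \mathrm{TV}\le H\sqrt{2-H^2},
\end{equation}
so the two distances tend to $0$ together and to $1$ together.

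A {\it completion rule} is a randomized map from the $n$ observed triples to $N$ pairs $(\widetilde X_i,\widetilde Y_i)\in[0,1]^d\times\mathbb R$. It may select, impute, perturb or invent observations. Its {\it error} is the Hellinger distance between the law of its output and $G^N$. Fix $f_0,p_0\in(0,1)$, $L\ge1$ and $s,t\in[0,1]$.

\vspace{3mm}\noindent
{\bf Assumption (A).} $f_0\le f\le 1/f_0$ on $[0,1]^d$.

\vspace{2mm}\noindent
{\bf Assumption (B).} $p\ge p_0$ and $|p(x)-p(x')|\le L|x-x'|^s$ for all $x\neq x'$.

\vspace{2mm}\noindent
{\bf Assumption (C).} $H(Q_x,Q_{x'})\le L|x-x'|^t$ for all $x\ne x'$.

\vspace{3mm}\noindent
An exponent equal to zero imposes no smoothness. In particular, $t=0$ allows every conditional law. Define
\[
\delta(n,N)=\inf_{\text{rules}}\ \sup_{(f,p,Q)}H\big(\text{law of the output},\,G^N\big),
\]
where the supremum is over (A)--(C) and the rule may depend on the fixed constants. Let $\delta_0(n,N)$ be the same quantity with $f\equiv1$. Both are nondecreasing in $N$. The letters $c,C$ denote positive constants that do not depend on $n$, $N$ or $(f,p,Q)$, and all limits are taken as $n\to\infty$.

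\subsection{The proposed completion rules}
If $p$ were known, we could keep each complete case with probability $p_0/p(X_i)$ and obtain about $p_0n$ exact draws from $G$. With an estimator in place of $p$, the usual bound on the squared error is $N$ times the mean integrated squared error of that estimator. Under (A) and (B) this guarantees success only for $N=o(n^{2s/(2s+d)})$, which is never a fixed fraction of the sample. The following construction avoids estimation. Fix $\rho\in(0,p_0)$ and let $1\le N\le\rho n$.

First place the observations on a circle. Take a surjection $\Gamma:[0,1]\to[0,1]^d$ with $|\Gamma(u)-\Gamma(v)|\le C|u-v|^{1/d}$. For $d=1$ use the identity, and for $d\geq2$ a space-filling curve (Milne 1980). Rank the covariates by their smallest preimages under $\Gamma$. List the odd ranks upwards and then the even ranks downwards, and relabel the observations in this order by $i\in\mathbb Z/n\mathbb Z$. Neighbors on the circle then have ranks differing by at most two.

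Next put $\kappa=(1+\rho/p_0)/2<1$. Keep each complete case independently with probability $\kappa$, and call the resulting set of indices $S$. Independently, draw a uniformly random set $A$ of $N$ indices. We identify sets with their indicator vectors. If $|S|<N$, return a fixed sample. Otherwise define, for $i\in A$,
\begin{equation}\label{PI}
\pi(i)=i+\min\Big\{r\ge0:\ \sum_{j=i}^{i+r}(A_j-S_j)\le0\Big\}.
\end{equation}
This is ordinary bracket matching around the circle, with opening brackets at $A\setminus S$ and closing brackets at $S\setminus A$. The map $\pi$ is an injection from $A$ into $S$. It gives two outputs, each listed in random order:
\[
\mathbb S_N=\big\{(X_{\pi(i)},Y_{\pi(i)}):i\in A\big\},\qquad
\mathbb I_N=\big\{(X_i,Y_{\pi(i)}):i\in A\big\}.
\]
The first is a subsample of the complete cases. The second is an imputed sample in which no donor is used twice. With sums taken around the circle, put
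\[
V_p=\sum_i\big(p(X_{i+1})-p(X_i)\big)^2,\qquad V_Q=\sum_iH^2(Q_{X_{i+1}},Q_{X_i}).
\]

\begin{thm}\label{T1}
Suppose only that (\ref{MAR}) holds with $p\ge p_0$, and that $1\le N\le\rho n$ with $\rho<p_0$. Then, with constants depending only on $\rho$ and $p_0$,
\begin{align}
H^2\big(\mathcal L(\mathbb S_N),G^N\big)&\le C(N/n)\,EV_p+CNe^{-cn},\label{U1}\\
H^2\big(\mathcal L(\mathbb I_N),G^N\big)&\le C(N/n)\,EV_Q+CNe^{-cn}.\label{U2}
\end{align}
\end{thm}

\begin{cor}\label{C1}
Let $d=1$, let the support of $X$ be a compact interval, and let (\ref{MAR}) hold with $p\ge p_0$. Put $N=\lfloor\rho n\rfloor$ with $0<\rho<p_0$. If (B) holds with $s>1/2$, then $\mathrm{TV}(\mathcal L(\mathbb S_N),G^N)\to0$. If (C) holds with $t>1/2$, then $\mathrm{TV}(\mathcal L(\mathbb I_N),G^N)\to0$. In either case, every confidence band with asymptotic coverage $1-\alpha$ for complete samples from $G$ has the same asymptotic coverage when computed from the corresponding output.
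\end{cor}

Thus, given a lower bound $p_0$, Liero's band can be applied unchanged whenever it is valid for complete data. There is no second bandwidth and no condition on the law of an artificial response. The output $\mathbb S_N$ needs less than one derivative of $p$, and $\mathbb I_N$ needs no smoothness of $p$. We do not claim that these bands are narrower than bands designed for incomplete data.

\begin{rem}
{\rm Regard $A$ as the arrival times of a queue and $S$ as its service opportunities. Then $\pi(A)$ is the set of departure times. For constant $p$ this set is uniformly distributed given $|S|\ge N$, whatever the value of $p$. This is a circular form of the theorem of Burke (1956), whose proof by time reversal is due to Reich (1957); for the circular queue see Angel (2006) and Ferrari and Martin (2007). The bound (\ref{U1}) says that when the service rate varies, the error is controlled by its {\it quadratic} variation. Our comparison of the forward and reversed laws is in the spirit of Crooks (1999).}
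\end{rem}

\subsection{The limits of completion}
\begin{thm}\label{T2}
Consider the class given by (A)--(C), with $s,t\in[0,1]$, and put $\gamma=\max(s,t)$.

{\rm(i)} Fix $\rho\in(0,p_0)$. For all sufficiently large $n$ and all $1\le N\le\rho n$,
\[
c\min\{1,Nn^{-2\gamma/d}\}\ \le\ \delta^2(n,N)\ \le\ C\min\{1,Nn^{-2\gamma/d}\}.
\]
The upper bound is attained by $\mathbb S_N$ if $s\ge t$ and by $\mathbb I_N$ if $t\ge s$.

{\rm(ii)} If $Nn^{-2\gamma/d}\to\infty$, or if $\liminf N/n>p_0$, then $\delta(n,N)\to1$.
\end{thm}

So for $\gamma\le d/2$, the error can be made to vanish if and only if $N=o(n^{2\gamma/d})$. For $d=1$ and $\gamma>1/2$, every fraction below $p_0$ can be recovered and no fraction above it can. In this minimax sense, both the exponent $1/2$ and the constant $p_0$ in Corollary \ref{C1} are best possible.

Note that $s$ and $t$ enter through their maximum. For a single functional such as $E(Y)$, the minimax theory involves the {\it sum} of the smoothness indices of $p$ and $m$ (Robins et al.\ 2009). Completion has no such double robustness. For example, if $d=1$ and $s=t=1/2$, no positive fraction of the sample can be recovered.

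The lower bound in Theorem \ref{T2}(i) uses the fact that $f$ is unknown. The next result shows that it has to.

\begin{thm}\label{T3}
Let $f\equiv1$ be known, let the conditional law be unrestricted $(t=0)$, and let (B) hold with $0<s\le1$ and $s<d/2$. Put
\[
J=\lceil1/p_0\rceil,\qquad \tau=\frac{2sJ}{2s+(J-1)d}.
\]
Then $\delta_0(n,N)\to0$ if and only if $N=o(n^\tau)$. If $N/n^\tau\to\infty$, then $\delta_0(n,N)\to1$.
\end{thm}

Here $2s/d<\tau<1$, so knowing $f$ gains a power of $n$. The exponent jumps whenever $p_0$ crosses the reciprocal of an integer.

\begin{rem}
{\rm The following informal picture may help in reading the proofs. An isolated complete case tends to lie where $p$ is slightly high. This bias can be offset by selecting complete cases that have incomplete cases very close by. It takes about $(1-p)/p$ such neighbors, hence a cluster of $J$ observations, and the supply of these clusters determines $\tau$. When $f$ is unknown, clusters also tend to lie where $f$ is high, so selecting them creates a new bias.}
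\end{rem}

\section{Numerical values of the thresholds}
Table \ref{TAB} evaluates the exponents for an unrestricted response. The entries come from the formulas above; no simulation is involved. The plug-in column is the sufficient condition mentioned in Section 2.2. The remaining columns are necessary and sufficient.

\begin{table}[h]
\caption{Exponents $e$ such that the error can be made to vanish when $N=o(n^e)$.}\label{TAB}
\begin{center}\small
\begin{tabular}{ccccccc}
\toprule
& & & & \multicolumn{3}{c}{$f\equiv1$ known, $p_0$ in}\\
\cmidrule(l){5-7}
$d$ & $s$ & plug-in & $f$ unknown & $[1/2,1)$ & $[1/3,1/2)$ & $[1/4,1/3)$\\
\midrule
1 & 1/4 & 1/3 & 1/2 & 2/3 & 3/5 & 4/7\\
1 & 2/5 & 4/9 & 4/5 & 8/9 & 6/7 & 16/19\\
3 & 1 & 2/5 & 2/3 & 4/5 & 3/4 & 8/11\\
10 & 1 & 1/6 & 1/5 & 1/3 & 3/11 & 1/4\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Concluding remarks}
With a scalar covariate and the conditions of Corollary \ref{C1}, randomization transfers all complete-data limit theorems at once, at the cost of a constant factor in the sample size. Theorems \ref{T2} and \ref{T3} identify where such a transfer stops being possible over the classes considered. These lower bounds concern the whole joint law of the output, and a particular band may remain valid beyond them. We have not treated H\"older exponents above one, which matter for the thresholds when $d\ge2$, or the case of known $f$ with $t>0$.

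\section{Appendix: Proofs}
\subsection{Proof of Theorem \ref{T1} and Corollary \ref{C1}}
We condition on the covariates. The $S_i$ are then independent Bernoulli variables with means $q_i=\kappa p(X_i)\in[q_0,\kappa]$, where $q_0=\kappa p_0>\rho$. By (\ref{MAR}), $(A,S)$ is independent of $(Y_1,\dots,Y_n)$. We use the inequality of Hoeffding (1963): a sum of $r$ variables in $[0,1]$, independent or sampled without replacement, deviates from its mean by $r\varepsilon$ or more in a given direction with probability at most $e^{-2r\varepsilon^2}$. In particular, $\mathcal E=\{|S|\ge N\}$ satisfies $P(\mathcal E^c)\le e^{-cn}$.

\step{1} On $\mathcal E$ put $D=\pi(A)$ and $S'=S-D+A$. We show that $\pi$ is injective, and that so is the map $(A,S)\mapsto(D,S')$.

Let $\xi=A-S$. Call an arc $[i,i+r]$, $1\le r\le n-1$, an {\it excursion} if $\xi$ sums to zero over it and has a positive sum over each proper initial segment. Equivalently, $\xi$ sums to zero and has a negative sum over each proper final segment. On $\mathcal E$ the minimum in (\ref{PI}) is at most $n-1$. If $i\in A\cap S$, then $\pi(i)=i$. If $i\in A\setminus S$, then $[i,\pi(i)]$ is an excursion and $\pi(i)\in S\setminus A$. Either endpoint of an excursion determines the other, so $\pi$ is injective. Since $A\cap S\subset D\subset S$, we have $S'\in\{0,1\}^n$.

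Suppose $j$ lies in an excursion $[i,\pi(i)]$ and $\xi_j=-1$. The sums of $\xi$ taken backwards from $j$ start at $-1$ and are nonnegative on reaching $i$. Their first zero gives an excursion ending at $j$, so $j\in D$. Hence $D=S$ and $S'=A$ on every excursion, and $D-S'=-\xi$ there. Also $D=S'=1$ on $A\cap S$. Therefore rule (\ref{PI}), applied to $(D,S')$ with the circle read backwards, sends $\pi(i)$ to $i$ for every $i\in A$. This recovers $A$, and then $S=S'+D-A$.

\step{2} Let $g_r(q_i,\dots,q_{i+r})$ be the probability that $[i,i+r]$ is an excursion. The function $g_r$ does not depend on $i$. We claim that on $[q_0,\kappa]^{r+1}$,
\begin{equation}\label{GR}
g_r+\max_j|\partial_jg_r|\le C(N/n)e^{-cr}.
\end{equation}
An excursion requires $A_i=1$, which has probability $N/n$, and $\xi_{i+1}+\dots+\xi_{i+r-1}=0$. Given $A_i=1$, the other $A_j$ are sampled without replacement and have mean at most $\rho<q_0$. By Hoeffding's inequality, the conditional probability that this sum is at least $-1$ is at most $Ce^{-cr}$. This bounds $g_r$. Next, $g_r$ is affine in $q_j$, and its slope is the difference of the probabilities of the excursion given $S_j=1$ and given $S_j=0$. Fixing one $S_j$ changes the sum by at most one, so both probabilities obey the same bound.

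\step{3} Let $R$ be the law of $(A,S)$ and put $\ell_i=\log\{q_i/(1-q_i)\}$, so that $|\ell_i|\le C$. On $\mathcal E$ we have $|D|=N$ and
\[
R(D,S')=R(A,S)\,e^{-\Sigma},\qquad \Sigma=\sum_{i\in A}(\ell_{\pi(i)}-\ell_i).
\]
Off $\mathcal E$, give $(D,S')$ a separate failure value. By Step 1, the probability that $(D,S')$ takes any other attainable value is the $R$-probability of its unique preimage. Consequently
\begin{equation}\label{AFF}
H^2\big(\mathcal L(D,S'),R\big)=1-E\big[e^{-\Sigma/2}\ind_{\mathcal E}\big]\le P(\mathcal E^c)+\tfrac12E[\Sigma\ind_{\mathcal E}].
\end{equation}
On $\mathcal E$, $\Sigma$ is the sum of $\ell_{i+r}-\ell_i$ over all excursions $[i,i+r]$. There are never more than $N$ excursions, so
\begin{equation}\label{SIG}
E[\Sigma\ind_{\mathcal E}]\le\sum_{r=1}^{n-1}\sum_i g_r(q_i,\dots,q_{i+r})(\ell_{i+r}-\ell_i)+CNe^{-cn}.
\end{equation}
Define
\[
\Phi_r(q)=\int_{q_0}^q\frac{g_r(u,\dots,u)}{u(1-u)}\,du,\qquad
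\omega_{i,r}=\sum_{j=i}^{i+r-1}|q_{j+1}-q_j|.
\]
The $(r,i)$ term in (\ref{SIG}) equals
\[
\Phi_r(q_{i+r})-\Phi_r(q_i)+\int_{q_i}^{q_{i+r}}\frac{g_r(q_i,\dots,q_{i+r})-g_r(u,\dots,u)}{u(1-u)}\,du .
\]
The differences of $\Phi_r$ cancel when summed over $i$ around the circle. By (\ref{GR}), the integral is at most $C(N/n)re^{-cr}\omega_{i,r}^2$ in absolute value. The Cauchy--Schwarz inequality gives $\sum_i\omega_{i,r}^2\le r^2V_p$. Summing over $r$ and using (\ref{AFF}), we get
\[
H^2\big(\mathcal L(D),\mathcal L(A)\big)\le C(N/n)V_p+CNe^{-cn}.
\]
The output $\mathbb S_N$ lists the pairs $(X_j,Y_j)$, $j\in D$. Both $D$ and $A$ are independent of the responses. Listing the pairs with $j\in A$ instead gives, unconditionally, the law $G^N$. Averaging over the covariates proves (\ref{U1}).

\step{4} Given also $(A,S)\in\mathcal E$, the responses in $\mathbb I_N$ are independent with laws $Q_{X_{\pi(i)}}$. Using $Q_{X_i}$ instead, for every $(A,S)$, would give the unconditional law $G^N$. By (\ref{GR}) and the triangle and Cauchy--Schwarz inequalities,
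\[
E\Big[\ind_{\mathcal E}\sum_{i\in A}H^2(Q_{X_{\pi(i)}},Q_{X_i})\Big]
\le C\frac Nn\sum_{r\ge1}e^{-cr}r^2V_Q\le C\frac NnV_Q .
\]
Subadditivity and convexity now give (\ref{U2}).

For the corollary, rescale the support to $[0,1]$ and let $\varepsilon_n\le1$ be the largest gap between consecutive ordered covariates. Then $\varepsilon_n\to0$ almost surely. The gaps sum to at most one, so $V_p\le C\varepsilon_n^{2s-1}$ in the first case and $V_Q\le C\varepsilon_n^{2t-1}$ in the second. Apply dominated convergence and (\ref{TV}). \hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}
All our lower bounds use the following notation. Given a prior and a rule, let $P_1$ be the joint law of the parameter and the output. Let $P_0$ be the joint law of the parameter and a sample from $G^N$. Then $H^2(P_1,P_0)$ is the prior average of the squared error of the rule, so it is a lower bound for the worst-case squared error.

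\step{1} We prove the upper bound. Let $v_1,\dots,v_{n-1}$ be the gaps between the ordered preimages of the covariates under $\Gamma$. Then
\[
\sum_i|X_{i+1}-X_i|^{2\gamma}\le C\sum_jv_j^{2\gamma/d}.
\]
If $2\gamma\le d$, the right side is at most $Cn^{1-2\gamma/d}$ by concavity. Otherwise $d=1$. By (A), each $v_j$ is then at most $1/f_0$ times a uniform spacing, whose second moment is at most $2/n^2$, and the same bound holds in expectation. Now apply (\ref{U1}) if $\gamma=s$ and (\ref{U2}) if $\gamma=t$.

\step{2} We construct a prior. In Steps 2--5 assume only that $N\le n$. Put $\bar p=(1+p_0)/2$ and $b=f_0^{-1/2}>1$. Let $\lambda_0\in(0,1)$ be a small constant, to be fixed in Step 4; until then, constants do not depend on it. Let $k$ be the least $d$th power of an integer with $k\ge2bn/\lambda_0$, and put $\lambda=2bn/k\le\lambda_0$.

Divide $[0,1]^d$ into $k$ equal cubes $I_j$. Fix a Lipschitz function $\phi_0:[0,1]^d\to[0,1]$ that vanishes on the boundary and has integral $\bar\phi>\bar p$. Let $\phi$ be a rescaled copy of $\phi_0$ on each cube, and put $a=c_0k^{-\gamma/d}$. Draw $w_j$ uniformly from $\{1/b,1,b\}$ and $\eta_j,\zeta_j$ uniformly from $\{-1,1\}$, all independently. With $\bar w=k^{-1}\sum_jw_j$, define for $x\in I_j$
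\[
f(x)=\frac{w_j}{\bar w},\qquad p(x)=\bar p+a\eta_j\phi(x),\qquad
Q_x(dy)=\frac{1+a\zeta_j\phi(x)\sgn y}{2}\,\ind_{\{|y|\le1\}}\,dy .
\]
The perturbations have increments at most $Ca\min\{1,k^{1/d}|x-x'|\}\le Cc_0|x-x'|^\gamma$. Hence (A)--(C) hold for a sufficiently small $c_0\le(1-p_0)/4$.

Generate a Poisson number of observed triples, with mean $2bn\bar w\ge2n$, and apply the given rule to the first $n$ of them. If there are fewer than $n$, return a fixed sample. By convexity this increases the squared error by at most $e^{-cn}$. We let $P_1$ refer to this version.

The number $M_j$ of Poisson observations in $I_j$ has mean $\lambda w_j$. The likelihood is a product of factors that each involve just one of the variables $w_j,\eta_j,\zeta_j$, and the factor for $w_j$ is $w_j^{M_j}e^{-\lambda w_j}$. Let $\mathcal F$ be generated by the Poisson data and the output. The output adds no information about the parameter, so these $3k$ variables are independent given $\mathcal F$.

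\step{3} We find a score whose conditional mean is nonpositive for every rule. Put $\psi(1)=-2$ and $\psi(w)=e^{\lambda(w-1)}/w$ for $w=b^{\pm1}$. Write $M=M_j$ and $u_M=P_1\{w_j=1|\mathcal F\}$. The form of the likelihood gives
\begin{equation}\label{POST}
u_M\le Cb^{-M},\qquad E_1[\psi(w_j)|\mathcal F]=u_M\big(b^{M-1}+b^{1-M}-2\big).
\end{equation}
For a constant $\Lambda$ define
\begin{align*}
T_j(y)&=\zeta_j\sgn y-\bar p(1-\bar p)\eta_j-a\bar p,\\
\Psi_j(y)&=\ind_{\{w_j=1\}}T_j(y)-\Lambda a\,\psi(w_j).
\end{align*}
We claim that if $\Lambda$ is large enough, then
\begin{equation}\label{KEY}
-Ca\le E_1[\Psi_j(y)|\mathcal F]\le0\qquad\text{for all $j$ and $y$.}
\end{equation}
By (\ref{POST}), this conditional mean equals
\[
u_M\big\{E_1[T_j(y)|\mathcal F]-\Lambda a(b^{M-1}+b^{1-M}-2)\big\}.
\]
Each observation changes the log-odds of $\eta_j$ and of $\zeta_j$ by at most $Ca$. Hence $|E_1[T_j(y)|\mathcal F]|\le Ca(M+1)$, and the lower bound in (\ref{KEY}) follows from $u_M\le Cb^{-M}$. For $M\ne1$ we have $b^{M-1}+b^{1-M}-2\ge(M-1)^2\log^2b\ge c(M+1)$, so a large $\Lambda$ gives the upper bound.

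Let $M=1$, with the observation at $x$. If it is complete, the conditional means of $\eta_j$ and $\zeta_j$ are $a\phi(x)/\bar p$ and $\pm a\phi(x)$. If it is incomplete, they are $-a\phi(x)/(1-\bar p)$ and $0$. In both cases
\[
E_1[T_j(y)|\mathcal F]\le a\bar p\,\phi(x)-a\bar p\le0 .
\]
This proves (\ref{KEY}).

Let $j(i)$ be the index of the cube containing $\widetilde X_i$. Put $e_i=1$ if none of $\widetilde X_1,\dots,\widetilde X_{i-1}$ lies in that cube, and $e_i=0$ otherwise. Our test statistic is
\[
Z=\sum_{i=1}^Ne_i\Psi_{j(i)}(\widetilde Y_i).
\]
The terms with $e_i=1$ involve different cubes. Given $\mathcal F$ they are independent and bounded, so
\begin{equation}\label{Z1}
-CNa\le E_1[Z|\mathcal F]\le0,\qquad \mathrm{Var}_1(Z|\mathcal F)\le CN.
\end{equation}

\step{4} Now consider $Z$ under $P_0$. Let $\mathcal G$ be generated by $w=(w_j)$ and $\widetilde X_1,\dots,\widetilde X_N$. The signs $\eta_j,\zeta_j$ are independent of $\mathcal G$, and the terms of $Z$ are again conditionally independent. Thus
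\begin{equation}\label{Z0}
E_0[Z|\mathcal G]=aU,\qquad \mathrm{Var}_0(Z|\mathcal G)\le CN,\qquad U=\sum_{i=1}^Ne_i\,\chi(\widetilde X_i),
\end{equation}
where $\chi(x)=\ind_{\{w_j=1\}}(\phi(x)-\bar p)-\Lambda\psi(w_j)$ on $I_j$. Observe that
\[
\bar w\int\chi f=\frac1k\sum_{j=1}^k\Big\{\ind_{\{w_j=1\}}(\bar\phi-\bar p)-\Lambda w_j\psi(w_j)\Big\}.
\]
The summands are iid and bounded. Their mean is $(\bar\phi-\bar p)/3+O(\lambda_0)$, because $3E[w_j\psi(w_j)]=e^{\lambda(b-1)}+e^{\lambda(1/b-1)}-2$. Put $c_1=(\bar\phi-\bar p)/(20b)$. For small $\lambda_0$, Chebyshev's inequality and $\bar w\le b$ show that $\int\chi f\ge4c_1$ with probability at least $1-C/k$.

Given $w$ and $\widetilde X_1,\dots,\widetilde X_{i-1}$, the probability that $e_i=0$ is at most $N/(f_0k)\le C\lambda_0$. So on the event $\{\int\chi f\ge4c_1\}$, the conditional mean of $e_i\chi(\widetilde X_i)$ is at least $4c_1-C\lambda_0$. Since $\chi$ is bounded and $1/k\le\lambda_0$, we can fix $\lambda_0$ so small that this is at least $3c_1$ and
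\begin{equation}\label{UU}
E_0U\ge2c_1N,\qquad P_0\{U<2c_1N\}\le C/k+C/N\le C/N .
\end{equation}
The second bound is Chebyshev's inequality for a sum of bounded martingale differences.

\step{5} By (\ref{Z1})--(\ref{UU}), $E_0Z-E_1Z\ge2c_1Na$ and $E_0Z^2+E_1Z^2\le C(N+N^2a^2)$. The Cauchy--Schwarz inequality gives
\[
(E_0Z-E_1Z)^2\le4H^2(P_1,P_0)\,(E_0Z^2+E_1Z^2).
\]
Hence $\delta^2(n,N)\ge c\min\{1,Na^2\}-e^{-cn}$. Since $a$ has exact order $n^{-\gamma/d}$, part (i) follows. Chebyshev's inequality also gives
\[
P_1\{Z\ge c_1Na\}+P_0\{Z<c_1Na\}\le C/(Na^2).
\]
By (\ref{TV}), $\delta(n,N)\to1$ when $N\le n$ and $Nn^{-2\gamma/d}\to\infty$.

\step{6} Suppose that $\liminf N/n>p_0$. This also covers any subsequence with $N>n$. Take $f\equiv1$ and $p\equiv p_0$. Let $Q_x=Q$ be uniform on $N^3$ atoms, drawn independently and uniformly from $[0,1]$. Under $P_0$, the $N$ responses are distinct atoms of $Q$ with probability at least $1-1/N$. Under $P_1$, the atoms not drawn by a complete case are conditionally uniform on $[0,1]$ given the data and the output, so almost surely none of them is output. The same event therefore has probability at most $P\{\sum_i\Delta_i\ge N\}$, which tends to zero. This completes part (ii). \hfill$\Box$

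\subsection{Proof of Theorem \ref{T3}}
Divide $[0,1]^d$ into $k$ equal dyadic cubes, with $k\asymp n^{Jd/(2s+(J-1)d)}$. Since $2s<d$, the ratio $n/k$ tends to zero like a power of $n$. Using $J\ge2$, we also have
\begin{equation}\label{SC}
k^{2s/d}\asymp n(n/k)^{J-1}\asymp n^\tau,\qquad \tau\le\frac{4s}{2s+d}<1 .
\end{equation}

\step{1} Let $N=o(n^\tau)$. We construct a rule. Take a coarser dyadic partition into $k_0\asymp n^{d/(2s+d)}$ cubes and put $n_1=\lfloor n/2\rfloor$. On a coarse cube $I'$, let $\widehat p$ be $(k_0/n_1)\sum_{i\le n_1}\Delta_i\ind_{\{X_i\in I'\}}$, truncated to $[p_0,1]$. Assumption (B) and the fourth moment of the binomial law give
\begin{equation}\label{PIL}
\sup_xE\big(\widehat p(x)-p(x)\big)^4\le C\big\{k_0^{-4s/d}+(k_0/n)^2\big\}\le Cn^{-\tau}.
\end{equation}
Condition on $\widehat p$, and use a Poisson number, with mean $n/4$, of the remaining observations. There are enough of them except with probability $e^{-cn}$, so we may argue as if the supply were unlimited. The $k$ small cubes then hold independent Poisson samples of mean size $\lambda=n/(4k)$.

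Declare each complete case {\it active}, independently, with probability $1/(J\widehat p(X_i))$. This is at most one because $Jp_0\ge1$. An observation at $x$ is thus active with probability $q(x)=p(x)/(J\widehat p(x))$. Say that a group of $J$ observations in a small cube $I$ {\it yields} $(x,y)$ if it has exactly one active member and that member is $(x,y)$. Let $G_I$ be $G$ conditioned on $X\in I$, and let $\bar q$ be the average of $q$ on $I$. By (\ref{MAR}), the yield has subprobability density
\[
Jq(x)(1-\bar q)^{J-1}=:\beta\,\vartheta(x),\qquad \beta=(1-1/J)^{J-1},
\]
with respect to $G_I$. The function $Jq(1-q)^{J-1}$, familiar from the slotted ALOHA protocol (Roberts 1975), has value $\beta$ and derivative zero at $q=1/J$. Also $|q(x)-\bar q|\le Ck^{-s/d}$, because $\widehat p$ is constant on $I$. Hence $\vartheta$ is bounded and
\[
|\vartheta(x)-1|\le Ck^{-s/d}+C\big(\widehat p(x)-p(x)\big)^2.
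\]
By (\ref{SC}) and (\ref{PIL}),
\begin{equation}\label{TH}
E\int(\vartheta(x)-1)^2dx\le Cn^{-\tau}.
\end{equation}

Put $\nu=\sqrt{Nn^\tau}$ and $\mu=\nu/k$. Then $\mu=o(\lambda^J)$ by (\ref{SC}), and we can fix an integer $l_0$ with $k\mu^{l_0+1}\to0$. For $1\le l\le l_0$ define $\kappa_l$ by
\[
e^{-\lambda}\frac{\lambda^{lJ}}{(lJ)!}\,\beta^l\kappa_l=e^{-\mu}\frac{\mu^l}{l!}.
\]
For large $n$, all $\kappa_l\le1$. If a cube holds exactly $lJ$ observations with $1\le l\le l_0$, split them at random into $l$ groups of size $J$. If every group yields a pair, release these $l$ pairs with probability $\kappa_l$. In all other cases release nothing from that cube. The rule returns $N$ of the released pairs, sampled without replacement, or a fixed sample if there are too few.

\step{2} Compare the configuration released from $I$ with a Poisson process of intensity $\mu G_I$. By the choice of $\kappa_l$, its relative density is $\prod_{i\le l}\vartheta(x_i)$ on configurations of size $1\le l\le l_0$, and zero on larger ones. The nonempty configurations therefore contribute at most
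\[
C\mu\int(\vartheta-1)^2dG_I+\mu^{l_0+1}
\]
to the chi-square divergence. By the Cauchy--Schwarz inequality, the empty configuration contributes at most $e^\mu$ times as much. The chi-square divergence bounds $H^2$. Sum over the cubes, average over $\widehat p$ and use (\ref{TH}). The squared Hellinger distance between the whole released configuration and a Poisson process of intensity $\nu G$ is then at most
\[
C\nu n^{-\tau}+Ck\mu^{l_0+1}\longrightarrow0 .
\]
Since $\nu/N\to\infty$, that Poisson process has at least $N$ points with probability tending to one. Given their number, its points are iid from $G$. Hence $\delta_0(n,N)\to0$.

\step{3} Let $N/n^\tau\to\infty$. By monotonicity and $\tau<1$, we may assume that $N\le n$. Since $J-1<1/p_0$, we can fix
\[
p_0<\bar p<1/(J-1).
\]
Call the concentric subcube of $I_j$ with half its side length the {\it core} of $I_j$. Let $\phi$ consist of rescaled copies of a Lipschitz function with values in $[0,1]$, equal to one on the cores and zero on the boundaries of the cubes. Put $a=c_0k^{-s/d}$, so that $a\to0$ and $Na^2\to\infty$.

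Draw independent uniform signs $\eta_j$ and independent uniform variables $y_j\in[0,1]$. Let $p=\bar p+a\eta_j\phi$ on $I_j$. Let $Y=y_j$ when $X$ is in the core of $I_j$, and $Y=0$ outside the cores. For small $c_0$ these parameters belong to the class. Let $\mathcal J$ be the set of $j$ whose core contains some $\widetilde X_i$, and put $Z=\sum_{j\in\mathcal J}\eta_j$. With $c_2=2^{-d-1}$ and a constant $c_3>0$ given below, let $\Omega$ be the event that
\begin{itemize}
\item[(a)] $\widetilde Y_i=y_j$ whenever $\widetilde X_i$ is in the core of $I_j$;
\item[(b)] $|\mathcal J|\ge c_2N$;
\item[(c)] $Z\le c_2c_3Na/2$.
\end{itemize}
Under $P_0$, (a) always holds. The number of points in the cores is binomial with parameters $N$ and $2^{-d}$, and the expected number of pairs sharing a cube is at most $N^2/k=o(N)$. So (b) holds with probability tending to one. The same is true of (c), because $\mathcal J$ is independent of the signs and $E_0Z^2\le N=o(N^2a^2)$. Thus $P_0(\Omega)\to1$.

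Under $P_1$, let $\mathcal F$ be generated by the data and the output, and let $M_j$ be the number of observations in $I_j$. Given $\mathcal F$, the signs are independent and $|E_1[\eta_j|\mathcal F]|\le CaM_j$. If the core of $I_j$ has no complete case, $y_j$ is still conditionally uniform. Hence, almost surely, (a) and (b) imply the event $\Omega'\in\mathcal F$ that $|\mathcal J|\ge c_2N$ and the core of every $I_j$, $j\in\mathcal J$, contains a complete case.

Consider a cube with a complete case in its core and with $M_j\le J-1$. It has at most $J-2$ incomplete cases. The posterior log-odds of $\eta_j=1$ are therefore at least
\[
\log\frac{\bar p+a}{\bar p-a}-(J-2)\log\frac{1-\bar p+a}{1-\bar p-a}
=2a\,\frac{1-(J-1)\bar p}{\bar p(1-\bar p)}+O(a^3).
\]
The leading coefficient is positive. So for large $n$, $E_1[\eta_j|\mathcal F]\ge c_3a$ for some $c_3>0$. To handle the other cubes, put $\Xi=\sum_jM_j\ind_{\{M_j\ge J\}}$. An observation shares its cube with at least $J-1$ others with probability at most $(n/k)^{J-1}$. Hence $E_1\Xi\le Cn^\tau=o(N)$ by (\ref{SC}). On $\Omega'$,
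\[
E_1[Z|\mathcal F]\ge c_2c_3Na-Ca\,\Xi,\qquad \mathrm{Var}_1(Z|\mathcal F)\le N .
\]
The inequalities of Markov and Chebyshev now give
\[
P_1(\Omega)\le Cn^\tau/N+C/(Na^2)\longrightarrow0,
\]
uniformly over all rules. By (\ref{TV}), $\delta_0(n,N)\to1$.

\step{4} Finally, suppose that $\delta_0(n,N)\to0$ while $N\ge\varepsilon n^\tau$ along a subsequence, for some $\varepsilon>0$. Choose integers $r\to\infty$ so slowly that $r\delta_0^2(n,N)\to0$. Applying a rule separately to $r$ independent samples gives $\delta_0^2(rn,rN)\le r\delta_0^2(n,N)\to0$. But $rN/(rn)^\tau\ge\varepsilon r^{1-\tau}\to\infty$, which contradicts Step 3. \hfill$\Box$

\section*{References}
\begingroup\parindent0pt\parskip2mm

Al-Sharadqah, A., Mojirsheibani, M.: A simple approach to construct confidence bands for a regression function with incomplete data. arXiv:1812.03150 (2018)

Andridge, R.R., Little, R.J.A.: A review of hot deck imputation for survey non-response. Int. Stat. Rev. 78, 40-64 (2010)

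Angel, O.: The stationary measure of a 2-type totally asymmetric exclusion process. J. Combin. Theory Ser. A 113, 625-635 (2006)

Axelrod, B., Garg, S., Han, Y., Sharan, V., Valiant, G.: On the statistical complexity of sample amplification. arXiv:2201.04315 (2022)

Axelrod, B., Garg, S., Sharan, V., Valiant, G.: Sample amplification: increasing dataset size even when learning is impossible. Proc. 37th International Conference on Machine Learning (2020)

Brown, L.D., Zhang, C.-H.: Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. Ann. Statist. 26, 279-287 (1998)

Burke, P.J.: The output of a queuing system. Oper. Res. 4, 699-704 (1956)

Claeskens, G., Van Keilegom, I.: Bootstrap confidence bands for regression curves and their derivatives. Ann. Statist. 31, 1852-1884 (2003)

Crooks, G.E.: Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. Phys. Rev. E 60, 2721-2726 (1999)

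Ferrari, P.A., Martin, J.B.: Stationary distributions of multi-type totally asymmetric exclusion processes. Ann. Probab. 35, 807-832 (2007)

Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13-30 (1963)

Johnston, G.J.: Probabilities of maximal deviations for nonparametric regression function estimates. J. Multivariate Anal. 12, 402-414 (1982)

Koul, H.L., M\"uller, U.U., Schick, A.: The transfer principle: a tool for complete case analysis. Ann. Statist. 40, 3031-3049 (2012)

Le Cam, L.: Sufficiency and approximate sufficiency. Ann. Math. Statist. 35, 1419-1455 (1964)

Liero, H.: On the maximal deviation of the kernel regression function estimate. Series Statistics 13, 171-182 (1982)

Milne, S.C.: Peano curves and smoothness of functions. Adv. Math. 35, 129-157 (1980)

Neumann, M.H., Polzehl, J.: Simultaneous bootstrap confidence bands in nonparametric regression. J. Nonparametr. Stat. 9, 307-333 (1998)

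Portier, F., Truquet, L., Yamane, I.: Nearest neighbor sampling for covariate shift adaptation. arXiv:2312.09969 (2023)

Reich, E.: Waiting times when queues are in tandem. Ann. Math. Statist. 28, 768-773 (1957)

Roberts, L.G.: ALOHA packet system with and without slots and capture. Comput. Commun. Rev. 5(2), 28-42 (1975)

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A.: Semiparametric minimax rates. Electron. J. Stat. 3, 1305-1321 (2009)

Thams, N., Saengkyongam, S., Pfister, N., Peters, J.: Statistical testing under distributional shifts. arXiv:2105.10821 (2021)

\endgroup
\end{document}
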